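# CAUSAL EDGE TESTING WITH NO CONDITIONING SET FROM PERSISTENT BINARY TIME SERIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Constraint-based causal discovery tests an edge within the strata of a conditioning set. For time series, recent work shrinks this set from two parent sets to one, but $k$ binary parents still leave $2^k$ strata. We study when the last parent set can be dropped. Our setting is a binary first-order structural model with arbitrary mechanisms, feedback and no contemporaneous edges. Each variable flips with probability at most $1/\tau$ per step, the two tested variables flip with probability of order $1/\tau$, and the edge has constant strength along the trajectory. If $\tau\ge Ck$, counting three short patterns in the two tested series decides the edge in $O(k^3\tau^2)$ steps, even when all other variables are latent. Independent samples from the same models require $\Omega(2^{k/2})$ observations. The threshold on $\tau$ is sharp up to a constant: if $\tau\le k/6$, no test based on the two series succeeds at any run length. The factor $\tau^2$ is necessary for $\tau\le 2^{k/2}$, even with every variable observed, and it improves to $\tau$ when the reverse edge is excluded. For fully observed systems of $O(k)$ variables, the optimal run length is $\exp(\Theta(k/\tau+\log\tau))$.

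## 1 INTRODUCTION

A basic step in causal discovery from time series is to decide whether $X_t$ is a direct cause of $Y_{t+1}$. Confounders and mediators are usually handled by conditioning on them. PCMCI (Runge et al., 2019) conditions on the parents of both variables, which gives up to $2^{2k}$ strata when each has $k$ binary parents.

Anonymous (2027) shows that Pearson's test stays calibrated when only the parents of $Y$ are used, and builds the PC-OP algorithm on this fact. The resulting run-length bound adds an exploration cost to an IID benchmark. Both terms scale with inverse stratum probabilities, so covering all strata takes time exponential in $k$. Temporal dependence enters that analysis only as a cost.

In this paper, we ask how much further the conditioning set can be reduced. Our starting point is the first example of Anonymous (2027), where two series that rarely change produce false positives. Such series have a useful property as well. If each variable keeps its value for about $\tau$ steps, then all $k$ parents keep theirs for about $\tau/k$ steps. A shorter window therefore lies within one stratum, and we need not know which.

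Two obstacles remain. The effect of $X$ may change sign between strata, so averaging over windows can cancel it. Also, the window selects its own comparison: the time at which $X$ changes depends on $Y$ and on the unknown stratum. We show that this feedback can hide an edge for an exponentially long time if variables flip one at a time. What reveals the edge is the rare step at which $X$ and $Y$ flip together.

Our contributions, for the binary first-order model of Section 3 and edges of constant strength, are as follows:

- We give a test with an empty conditioning set and run length $O(k^3\tau^2)$ for $\tau\ge Ck$. It allows latent variables and does not assume faithfulness. We show that no such test exists for $\tau\le k/6$, and that IID data need exponentially many samples.
- We prove that every test needs $\Omega(\min\{\tau^2,2^{k/2}\tau\})$ steps. If $Y$ is known not to be a parent of $X$ and $\tau\ge Ck$, then $O(k^4\tau)$ steps suffice.
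- For fully observed systems of $O(k)$ variables, we show that the exponent $k$ in the run length is replaced by $k/\tau$. We also treat weak edges in large sparse systems.

## 2 Related Work

With IID data, binary $X,Y$ and $K$ strata, testing conditional independence at constant distance takes $\Theta(K^{6/7})$ samples (Canonne et al., 2018). This is still exponential in $k$ when $K=2^k$. For trajectories, the run lengths in Anonymous (2027) and in Markov chain identity testing (Wolfer & Kontorovich, 2020) grow with the inverse of the smallest stationary probability. Shi & Shah (2026) test conditional independence in time series by estimating nuisance functions. Du & Xiang (2020) use slow variation to identify causal direction in filter models. We estimate no mechanism and assume no functional form.

The closest work is on learning from dynamics. Bshouty et al. (2005) showed that random-walk examples help in learning Boolean functions. Bresler et al. (2018) learn Ising models from short windows of Glauber dynamics. Gaitonde et al. (2025a) estimate a squared difference of conditional probabilities from short update patterns in Markov random fields, and Gaitonde et al. (2025b) use cycles of flips in Ising models. We borrow from these papers both the short-window argument and the idea of estimating a square. Their graphical models are undirected, with reversible single-site dynamics. Theorem 3.2(4) shows that their polynomial guarantees cannot extend to arbitrary directed mechanisms under single-site dynamics.

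Comparing paths on which nuisance parameters cancel is classical (Diaconis & Freedman, 1980; Chamberlain, 1985). Our proofs also use the birthday argument, Richardson extrapolation, a reweighting akin to Doob's $h$-transform, and backward exploration as in Lubetzky & Sly (2016).

## 3 Edge Testing from Persistent Samples

Let $Z_t\in\{\pm1\}^d$ and $\tau\ge2$. The structural equations are

$$Z_{j,t+1}=-Z_{j,t}\quad\text{if and only if}\quad \xi_{j,t}<r_j(Z_t)/\tau, \tag{1}$$

where the $\xi_{j,t}$ are independent uniform variables on $[0,1]$, independent of $Z_0$. Each *rate* $r_j$ is an arbitrary $[0,1]$-valued function of a set $\mathrm{Pa}(j)$ of at most $k$ coordinates. We call $\tau$ the *persistence*.

Two coordinates are named $X$ and $Y$. We write $a=r_X$ and $b=r_Y$, and assume $a,b\ge p$ for a fixed $p\in(0,1/12]$. Constants $C,c>0$ depend only on $p$. Tests may depend on $k,\tau,p$ and the target accuracy.

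Let $z^X$, $z^Y$ and $z^{XY}$ denote $z$ with the indicated coordinates flipped, and define

$$g(z)=\big(b(z^X)-b(z)\big)^2,\qquad \Lambda_n=\frac1n\sum_{t<n}g(Z_t).$$

The edge $X_t\to Y_{t+1}$ is absent exactly when $g\equiv0$. The quantity $\Lambda_n$ measures its strength along the observed trajectory. Two examples show what a test must overcome.

**Example 1 (cancellation across strata).** Let $X$ and $k-1$ further variables $U$ flip independently at constant rates. Let $b=\frac12+\frac18\,x\,\sigma(u)$, where $\sigma$ is a table of independent random signs. The edge is strong in every stratum. However, a stratum seen only once gives no evidence of it, because its sign averages out. IID samples first repeat a stratum after about $2^{k/2}$ draws. A trajectory with $\tau\gg k$ repeats one at almost every step.

**Example 2 (masking by feedback).** Let $\omega=\sigma xy$ for an unknown sign $\sigma$. Suppose that $X$ and $Y$ both have rate $1/12$ when $\omega=1$ and rate $1/3$ when $\omega=-1$. Each is then a strong cause of the other. An observer who gives odds $2:1$ to $\omega=1$ predicts rate $1/6$ for both. Seeing one flip changes the odds to $1:2$, but the flip also negates $\omega$, which restores them to $2:1$. Thus a single flip never changes the prediction.

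For $\Delta,\delta\in(0,1)$, call a test on $Z_0,\dots,Z_n$ *$(\Delta,\delta)$-reliable* if, for every model and every initial law,

$$\mathbb P(\text{reject})\le\delta\ \text{ when } g\equiv0,\qquad \mathbb P(\text{accept and }\Lambda_n\ge\Delta^2)\le\delta .$$

**Theorem 3.1** (Testing with no conditioning set)**.** *Suppose $\tau\ge Ck/\Delta^2$. There is a $(\Delta,\delta)$-reliable test that reads only the series $X$ and $Y$ in each of the following cases.*

1. ***Arbitrary feedback.*** *$n\ge C\,k^3\tau^2\,\Delta^{-10}\log(2/\delta)$.*
2. ***No reverse edge.*** *The models are restricted to $Y\notin\mathrm{Pa}(X)$, and $n\ge C\,k^4\tau\,\Delta^{-12}\log(2/\delta)$.*

Our lower bounds apply to an easier task. Call a test *successful* if it distinguishes stationary models with $g\equiv0$ from stationary models with $g\equiv1/16$, with both error probabilities at most $1/10$. Every $(1/4,1/10)$-reliable test is successful.

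**Theorem 3.2** (Lower bounds)**.** *Let $k\ge4$ and $\tau\ge2$. The following hold already for models with $d\le k+1$.*

1. ***Two series.*** *If $\tau\le k/6$, no test that reads only $X$ and $Y$ is successful, for any $n$.*
2. ***Independent samples.*** *A successful test based on $n$ independent copies of the full transition $(Z_0,Z_1)$ needs $n\ge2^{(k-1)/2}$.*
3. ***Full trajectory.*** *A successful test based on $Z_0,\dots,Z_n$ needs*
$$n\ge\max\Big\{\tau,\ e^{(k-1)/(2\tau)},\ c\min\{\tau^2,\,2^{k/2}\tau\}\Big\}.$$
4. ***Single-site dynamics.*** *Suppose instead of (1) that at most one coordinate flips per step, coordinate $j$ with probability $r_j(Z_t)/\tau$. Then a successful test based on the full trajectory needs $n\ge c\,2^{k/2}\tau$.*

*Parts 1 and 2, and the first two bounds in part 3, also hold when $Y\notin\mathrm{Pa}(X)$.*

Observing the other variables relaxes the requirement $\tau\ge Ck/\Delta^2$. The next tests use only the times at which those variables flip, and they are not told any parent set.

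**Theorem 3.3** (Short persistence and weak edges)**.** *If all $d$ series are observed, there is a $(\Delta,\delta)$-reliable test in each of the following cases.*

1. ***Any persistence.*** *$n\ge C\,\tau^5e^{14d/\tau}\Delta^{-4}\log(2/\delta)$.*
2. ***Any number of variables.*** *$\tau\ge Ck\log(2/\Delta)$ and $n\ge C\,k\,\tau^5\Delta^{-25}\log(d/\delta)$.*

### 3.1 Proof Sketch

Complete proofs are in Appendices A–D. Record a step as $\mathsf x$ if $X$ flips and $Y$ does not, as $\mathsf y$ in the opposite case, and as $\mathsf s$ if they flip simultaneously. Omit steps at which neither flips. Consider the words

$$w_+=\mathsf{xyys},\qquad w_0=\mathsf{xyyxy},\qquad w_-=\mathsf{syxy}.$$

Start at $z$, hold the other variables fixed, and multiply the five rates used by each word. The results are $W\,b(z^X)^2$, $W\,b(z^X)b(z)$ and $W\,b(z)^2$, with the same factor $W\ge p^3$. Their second difference is $Wg(z)$. It vanishes under the null and is nonnegative in every stratum, so windows can be pooled without cancellation.

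For the $\tau^2$ lower bound, we embed Example 2 in a system that regularly moves to a stratum with a fresh sign. The exit rates are chosen so that waiting times reveal nothing. The whole trajectory then looks like a null trajectory until two variables flip together or the fresh signs run out.

### 3.2 Combined Run-Length Bounds

Let $n^\ast$ be the shortest run length of a successful test that sees all variables. For $Ck\le\tau\le2^{k/2}$, the theorems give

$$c\,\tau^2\le n^\ast\le Ck^3\tau^2\quad\text{in general},\qquad \tau\le n^\ast\le Ck^4\tau\quad\text{with no reverse edge}. \tag{2}$$

For systems with $d=O(k)$, and for every $\tau\ge2$, they give

$$\log n^\ast=\Theta\big(k/\tau+\log\tau\big). \tag{3}$$

**Interpretation.** The upper bounds in (2) use only two series, while the lower bounds allow any conditioning set. In this range, conditioning can save at most a factor polynomial in $k$. At $\tau=Ck$, a trajectory of length $O(k^5)$ does what fewer than $2^{(k-1)/2}$ independent transitions cannot. The IID benchmark can therefore be exponentially pessimistic.

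Exploration is still needed, since an edge cannot be found in a regime that is never visited. It enters only through $\Lambda_n$. Suppose the process is stationary, $\mathbb Eg(Z_0)\ge2\Delta^2$, and its $\beta$-mixing coefficients are at most $C_\beta e^{-\ell/\tau_{\rm mix}}$ at lag $\ell$. Chebyshev's inequality gives

$$\mathbb P(\Lambda_n<\Delta^2)\le\frac{1+2C_\beta\tau_{\rm mix}}{n\Delta^4},$$

which involves no stratum probability.

## 4 Pairwise Causal Discovery Algorithm

Theorem 3.1 yields a discovery algorithm with no search over conditioning sets. Suppose $d_o$ of the variables are observed, each with rate at least $p$. Set $c_{w_+}=c_{w_-}=1$ and $c_{w_0}=-2$.

**Algorithm 1** Pairwise pattern counting

**Input:** the observed series and $k,\tau,p,\Delta$. **Output:** a directed graph.

1. Set $\eta=p^3\Delta^2/10$, $L=\lfloor\eta\tau/(16k)\rfloor$ and $M=\lfloor n/L\rfloor-1$.
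2. For each ordered pair $(X,Y)$ of distinct series and each $t<ML$, compute
$$T_t=\tau^5\sum_{w\in\{w_+,w_0,w_-\}}c_w\binom L{|w|}^{-1}\mathbf 1\{\text{the $L$ steps after time $t$ spell }w\}. \tag{4}$$
3. Output $X\to Y$ if the average of the $T_t$ exceeds $2\eta$.

Let $\tau\ge Ck/\Delta^2$ and $n\ge Ck^3\tau^2\Delta^{-10}\log(d_o/\delta)$. By Appendix B and a union bound, with probability at least $1-\delta$ the output has no false edge and contains every edge between distinct observed variables with $\Lambda_n\ge\Delta^2$. Edges here are those of the full system, so latent confounders and latent mediators produce none. With sliding windows, the algorithm takes $O(d_o^2n)$ operations.

## 5 Conclusions

For persistent binary first-order systems and edges of constant strength, the conditioning set can be empty exactly when the persistence is at least of the order of the in-degree. For $Ck\le\tau\le2^{k/2}$, the optimal run length is quadratic in $\tau$, or linear without a reverse edge, up to factors polynomial in $k$.

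We have not determined the best powers of $k$ and $\Delta$. Our constants are large, and we report no experiments. The general test also relies on the absence of contemporaneous dependence, as Theorem 3.2(4) shows it must. Longer lags, and the validity of (3) for $d\gg k$, remain open.

## A SETUP AND STATISTIC

A *slot* is a pair $(j,t)$. It is *active* if $\xi_{j,t}<1/\tau$. Slots are active independently with probability $1/\tau$, and a coordinate can flip only at an active slot.

For a word $w$, let $m_w(z)$ be the product of the rates along the path that starts at $z$ and makes only the flips in $w$. At a state $v$, the letters $\mathsf x,\mathsf y,\mathsf s$ contribute $a(v)$, $b(v)$ and $a(v)b(v)$ respectively.

**Lemma A.1** (Three-word identity)**.** *For any functions $a$ and $b$,*

$$\sum_w c_w\,m_w(z)=a(z)\,a(z^X)\,b(z^{XY})\,\big(b(z^X)-b(z)\big)^2 .$$

*Proof.* Reading each word from left to right gives

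$$\begin{aligned}
m_{w_+}(z)&=a(z)\cdot b(z^X)\cdot b(z^{XY})\cdot a(z^X)b(z^X),\\
m_{w_0}(z)&=a(z)\cdot b(z^X)\cdot b(z^{XY})\cdot a(z^X)\cdot b(z),\\
m_{w_-}(z)&=a(z)b(z)\cdot b(z^{XY})\cdot a(z^X)\cdot b(z).
\end{aligned}$$

Factor out $a(z)a(z^X)b(z^{XY})$. □

**Lemma A.2** (From a window statistic to a test)**.** *Let $T_t=T(Z_t,\dots,Z_{t+L})$ and $\mu(z)=\mathbb E[T_t\mid Z_t=z]$. Let $0<W_0\le1$, $\eta=W_0\Delta^2/10$ and $B,V\ge1$. Suppose that*

$$|T_t|\le B,\qquad \mathbb E\big[|T_t|\mid Z_t\big]\le V,\qquad |\mu-Wg|\le\eta\ \text{ for some function }W\ge W_0 .$$

*Put $M=\lfloor n/L\rfloor-1$ and $\bar T=(ML)^{-1}\sum_{t<ML}T_t$. If $n\ge5LBV\eta^{-2}\log(2/\delta)$, then with probability at least $1-\delta$,*

$$g\equiv0\ \Rightarrow\ \bar T<2\eta,\qquad \Lambda_n\ge\Delta^2\ \Rightarrow\ \bar T>3\eta .$$

*Proof.* Let $e_t=T_t-\mu(Z_t)$. For $|\theta|\le1/(2B)$ we have $|\theta e_t|\le1$, so

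$$\mathbb E[\exp(\theta e_t)\mid Z_0,\dots,Z_t]\le1+\theta^2\,\mathbb E[T_t^2\mid Z_t]\le \exp(\theta^2BV).$$

The $M$ windows in one residue class modulo $L$ use disjoint steps. Their centered sum therefore has moment generating function at most $\exp(M\theta^2BV)$. By Jensen's inequality, so does the average of these sums over the $L$ classes. Taking $\theta=\pm\eta/(2BV)$ gives

$$\mathbb P\Big(\Big|\frac1{ML}\sum_{t<ML}e_t\Big|\ge\eta\Big)\le2\exp\Big(-\frac{M\eta^2}{4BV}\Big)\le\delta .$$

Outside this event, $\bar T$ differs by less than $2\eta$ from the average of $W(Z_t)g(Z_t)$ over $t<ML$. That average is zero if $g\equiv0$. If $\Lambda_n\ge\Delta^2$, it is at least $W_0(\Lambda_n-2L/n)\ge W_0\Delta^2/2=5\eta$. □

## B THE TWO-SERIES TEST: PROOF OF THEOREM 3.1

**Lemma B.1** (Probability of a placed word)**.** *Let $w$ be a word with five flips in total, and place its letters, in order, at specified steps of a window of length $L$. Let $E$ be the event that these are exactly the flips of $X$ and $Y$ in the window. From any initial state $z$,*

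$$\mathbb P_z(E)\le\tau^{-5},\qquad \big|\tau^5\,\mathbb P_z(E)-m_w(z)\big|\le4kL/\tau .$$

*Proof.* Let $A$ be the event that the five specified slots are active. Then $E\subseteq A$ and $\mathbb P(A)=\tau^{-5}$.

Let $Q$ be the event that no other slot of $\mathrm{Pa}(X)\cup\mathrm{Pa}(Y)\cup\{X,Y\}$ in the window is active. It is independent of the five specified innovations, and $\mathbb P(Q^c)\le(2k+2)L/\tau\le4kL/\tau$.

On $Q$, the other parents of $X$ and $Y$ keep their values. Given $A\cap Q$, the five variables $\tau\xi_{j,t}$ are independent and uniform on $[0,1]$. Hence $\mathbb P_z(E\mid A\cap Q)=m_w(z)$, and so $|\mathbb P_z(E\mid A)-m_w(z)|\le\mathbb P(Q^c)$. □

**Part 1.** Use the statistic (4) and the parameters of Algorithm 1. The hypothesis on $\tau$ gives $L\ge5$, and hence $L\ge c\Delta^2\tau/k$. A word $w$ has $\binom L{|w|}$ placements, and $\sum_w|c_w|=4$. Lemmas A.1 and B.1 therefore give

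$$|\mu-Wg|\le16kL/\tau\le\eta,\qquad W(z)=a(z)a(z^X)b(z^{XY})\ge p^3 .$$

We may take $V=4$. Both $\binom L4$ and $\binom L5$ are at least $(L/5)^4$, so we may take $B=C\tau^5/L^4$. Lemma A.2 applies once $n\ge C\tau^5L^{-3}\Delta^{-4}\log(2/\delta)$. The lower bound on $L$ gives the stated run length.

**Part 2.** If $Y\notin\mathrm{Pa}(X)$, the two letters $\mathsf{yx}$ read from a state $v$ contribute $b(v)a(v^Y)=a(v)b(v)$. This is the contribution of $\mathsf s$, and the final state is the same. Lemma A.1 thus remains true when $w_+$ and $w_-$ are replaced by $\mathsf{xyyyx}$ and $\mathsf{yxyxy}$. All three words now have five letters, so we may take $B=C\tau^5/L^5$. The same argument applies once $n\ge C\tau^5L^{-4}\Delta^{-4}\log(2/\delta)$. □

## C FULLY OBSERVED SYSTEMS: PROOF OF THEOREM 3.3

Define the scaled odds $\tilde r_j=r_j/(1-r_j/\tau)\in[r_j,2]$, and let $\tilde m_w$ be $m_w$ computed from $\tilde a$ and $\tilde b$. The map $r\mapsto r/(1-r/\tau)$ has derivative at least one. Lemma A.1 therefore gives

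$$\sum_wc_w\tilde m_w=\tilde Wg\quad\text{for some function }\tilde W\ge p^3. \tag{5}$$

### C.1 Any persistence

From a state $v$, the probability that exactly the coordinates in $J$ flip is $\rho(v)\prod_{j\in J}(\tilde r_j(v)/\tau)$, where

$$\rho(v)=\prod_{j=1}^d\big(1-r_j(v)/\tau\big)\ge4^{-d/\tau}.$$

Write $\circ$ for a step with no flip, and pad $w_+,w_0,w_-$ to

$$\circ\,\mathsf{xyys},\qquad \mathsf{xyyxy},\qquad \mathsf{sy}\circ\mathsf{xy}.$$

Set $T_t=\tau^5c_w$ if the next five steps follow the padded word $w$ and no other coordinate flips. Otherwise set $T_t=0$.

Each padded path takes two steps from $z$, two from $z^X$ and one from $z^{XY}$. By (5),

$$\mu(z)=\rho(z)^2\rho(z^X)^2\rho(z^{XY})\,\tilde W(z)\,g(z)$$

exactly. Apply Lemma A.2 with $L=5$, $B=2\tau^5$, $V=4$ and $W_0=p^34^{-5d/\tau}$. Since $4^{10}<e^{14}$, this proves part 1. □

### C.2 Any number of variables

When $d\gg\tau$, we can require only a small set of variables to stay constant. The probability that they do depends on the variables outside that set, which biases the statistic. We remove most of this bias by extrapolating the waiting times to zero.

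Fix a set $F$ of at most $4k$ coordinates other than $X,Y$, and let $F^+=F\cup\{X,Y\}$. Write a state as $(v,o)$, where $v$ lists the coordinates in $F^+$ and $o$ lists the rest. On functions of $o$, define

$$(S_vf)(o)=\mathbb E\big[\mathbf 1\{\text{no coordinate of }F^+\text{ flips}\}\,f(O_1)\ \big|\ Z_0=(v,o)\big],\qquad D_v=I-S_v,$$

where $O_1$ is the part of $Z_1$ outside $F^+$.

**Lemma C.1** (Repeated differences)**.** *For any $v_1,\dots,v_m$,*

$$\|D_{v_1}\cdots D_{v_m}1\|_\infty\le\big(2e(m+6)k/\tau\big)^m .$$

*Proof.* Fix $o$ and draw innovations for steps $1,\dots,m$. For $A\subseteq[m]$, perform only the steps $t\in A$, in increasing order. At step $t$, evaluate the rates at $v_t$ and the current outside state. Kill the run if a coordinate of $F^+$ would flip, and otherwise update the outside coordinates. Let $\Phi(A)$ indicate survival. Expanding the product gives

$$(D_{v_1}\cdots D_{v_m}1)(o)=\mathbb E\sum_{A\subseteq[m]}(-1)^{|A|}\Phi(A).$$

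Explore backwards from $G_m=F^+$. At step $t$, inspect the slots $(j,t)$ with $j\in G_t$. Form $G_{t-1}$ by adding to $G_t$ the parents of each $j$ whose slot is active. By backward induction, for every $A$, survival after step $t$ depends on the state just after step $t$ only through its coordinates in $G_t$.

Suppose no inspected slot at some step $t$ is active. That step neither kills the run nor changes a coordinate in $G_t$. Then $\Phi(A\cup\{t\})=\Phi(A\setminus\{t\})$ for all $A$, and the alternating sum is zero.

A nonzero sum therefore requires at least $m$ active inspected slots. Until the $m$-th is found, $|G_t|\le(m+6)k$, so at most $N=m(m+6)k$ slots are inspected. Each is fresh, so the probability of finding $m$ active ones is at most

$$\binom Nm\tau^{-m}\le\big(e(m+6)k/\tau\big)^m.$$

The alternating sum has absolute value at most $2^m$. □

**The statistic for a fixed set.** Suppose for now that $F^+\supseteq\mathrm{Pa}(X)\cup\mathrm{Pa}(Y)$. Put $\eta=p^3\Delta^2/10$ and $R=\lceil12+\log_2(1/\eta)\rceil$. The hypothesis on $\tau$ ensures $\tau\ge120Rk$.

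For $h\in[R]^{|w|}$, let $E_{w,h}$ be the following event on the $\sum_ih_i$ steps after time $t$. The $i$-th letter of $w$ occurs at step $h_1+\dots+h_i$, and there is no other flip in $F^+$. Let $v_i$ be the value of $F^+$ just before the $i$-th letter. Since $\tilde a$ and $\tilde b$ do not depend on $o$, and flips are conditionally independent,

$$\tau^5\,\mathbb P_z(E_{w,h})=\tilde m_w(z)\,\big(S_{v_1}^{h_1}\cdots S_{v_{|w|}}^{h_{|w|}}1\big)(o).$$

Define

$$T_t^F=\tau^5\sum_wc_w\sum_h\mathbf 1_{E_{w,h}}\prod_i(-1)^{h_i-1}\binom R{h_i}.$$

The identity $\sum_{h=1}^R(-1)^{h-1}\binom RhS^h=I-(I-S)^R$ gives

$$\mu(z)=\sum_wc_w\,\tilde m_w(z)\,\Big((I-D_{v_1}^R)\cdots(I-D_{v_{|w|}}^R)1\Big)(o).$$

Each operator product expands into $I$ and at most 31 further terms. Each such term has between $R$ and $5R$ factors $D_v$. Since $22eRk/\tau\le1/2$, Lemma C.1 bounds it by $2^{-R}$. Using $\tilde m_w\le32$ and (5),

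$$|\mu-\tilde Wg|\le4\cdot32\cdot31\cdot2^{-R}\le\eta .$$

Lemma A.2 applies with $L=5R$, $V=2^{5R+2}$ and $B=\tau^5V$. Since $2^R\le C\Delta^{-2}$ and $R\le C/\Delta$, a run length $C\tau^5\Delta^{-25}\log(2/\delta')$ gives failure probability at most $\delta'$.

**Unknown parents.** Let $F_1,F_2$ range over sets of at most $2k$ coordinates other than $X,Y$. Reject if

$$\min_{F_1}\max_{F_2}\bar T^{F_1\cup F_2}>2\eta .$$

Let $F^\ast=(\mathrm{Pa}(X)\cup\mathrm{Pa}(Y))\setminus\{X,Y\}$ and $\delta'=\delta/(d+1)^{2k}$. With probability at least $1-\delta$, the conclusion of Lemma A.2 holds for all sets $F^\ast\cup F_2$ at once. If $g\equiv0$, the choice $F_1=F^\ast$ shows that the test accepts. If $\Lambda_n\ge\Delta^2$, the choice $F_2=F^\ast$ shows that it rejects. This proves part 2. □

## D LOWER BOUNDS: PROOF OF THEOREM 3.2

### D.1 An edge that is invisible from two series

Let $U$ consist of $k-1$ coordinates, and let $|u|$ count those equal to $+1$. With $\mathrm i=\sqrt{-1}$, define

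$$H(u)=\operatorname{Re}\big((1-\mathrm i)\,\mathrm i^{|u|}\big)\in\{\pm1\}.$$

We choose the dynamics of $U$ so that $H(U_t)$ is exactly IID.

At a state $u$, let $m\ge(k-1)/2$ coordinates hold the majority value, with ties broken by a fixed rule. Give each of them flip probability $q$, and give the others flip probability zero. Then

$$\mathbb E[H(U_{t+1})\mid U_t=u]=\operatorname{Re}\big((1-\mathrm i)\,\mathrm i^{|u|}(1-q\pm\mathrm iq)^m\big),$$

where the sign is determined by the majority value.

At $q=0$, the argument of this complex number is an odd multiple of $\pi/4$. As $q$ grows, it turns through the angle $m\arctan(q/(1-q))\ge mq$. If $k\ge6\tau$, this angle exceeds $3\pi/4$ at $q=1/\tau$. The real part therefore vanishes at some $q=q(u)\le1/\tau$, and we use that value.

Set $a=\frac12$ and $b=\frac12+\frac18xH(u)$, so that $g\equiv1/16$. In the stationary process, $H(U_t)$ is a fair sign given $(Z_s)_{s<t}$. It is also conditionally independent of $(X_t,Y_t)$ given that past. Hence, given the history of $(X,Y)$, the two series flip independently, each with probability $1/(2\tau)$. Their law is exactly that of the null model $a=b=\frac12$. This proves part 1. □

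### D.2 The cost of repeating a stratum

Give each of the $k-1$ coordinates of $U$ rate 1, and set $a=\frac12$. Compare the null $b=\frac12$ with the alternatives $b=\frac12+\frac18x\sigma(u)$ of Example 1, averaged over $\sigma$. All these models have the uniform stationary law and the same law of the process $(U,X)$.

Condition on the values of $(U,X)$. If the $n$ transitions start from distinct values of $U$, they use independent signs, and the flips of $Y$ have exactly their null law. The total variation distance is therefore at most the probability that a value of $U$ repeats.

For independent transitions, this probability is at most $\binom n22^{-(k-1)}$. Along a trajectory, for $\ell\ge1$,

$$\mathbb P(U_{t+\ell}=U_t)=\Big(\frac{1+(1-2/\tau)^\ell}2\Big)^{k-1}\le e^{-(k-1)/\tau},$$

so it is at most $\binom n2e^{-(k-1)/\tau}$. A stepwise coupling also bounds the distance by $n/(8\tau)$. A successful test needs distance at least $4/5$. This proves part 2 and the first two bounds of part 3. □

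### D.3 An edge that is masked by feedback

**Construction.** Let $N=2^{\lfloor k/2\rfloor-1}$. Encode two counters $i,j\in\mathbb Z_N$ by cyclic Gray codes, so that advancing a counter flips one bit. That bit carries the counter's rate, and its other bits have rate zero. With $X$ and $Y$, there are at most $k$ variables.

In the null model, $X$ and $Y$ have rate $1/6$ and each counter has rate $2/3$. Its stationary law is uniform.

For the alternative, draw independent fair signs $(\sigma_\ell)_{\ell\in\mathbb Z_N}$. Define the *level* and the *type* of a state by

$$\ell=i+j,\qquad \omega=\sigma_\ell\,(-1)^i\,xy .$$

A flip of $X$ or of $Y$ negates the type. The two counter moves both lead to level $\ell+1$, and they lead to opposite types. Assign the following rates.

| Current type | Flip $X$ | Flip $Y$ | Counter move to type $+1$ | Counter move to type $-1$ |
|---|---|---|---|---|
| $+1$ | $1/12$ | $1/12$ | $1$ | $1/2$ |
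| $-1$ | $1/3$ | $1/3$ | $2/3$ | $1/3$ |

Then $g\equiv1/16$. Both rows sum to $5/3$, as do the null rates.

Put $\nu(+1)=2/3$ and $\nu(-1)=1/3$. Let $\pi^0_\sigma$ be the law under which the level is uniform, the type is independent with law $\nu$, and the state is uniform given both.

**Step 1: exact masking under single-site dynamics.** Start the single-site alternative from $\pi^0_\sigma$ and average over $\sigma$. Then $Z_0$ is uniform. We claim the following, up to the $(N-1)$-th counter move: given the observed history, the current type has law $\nu$, and the signs of the unvisited levels are fair and independent of it and of each other.

The claim holds at time zero. Suppose it holds now and fewer than $N-1$ counter moves have occurred, so that the next level is unvisited. There are three cases.

- No move has probability $1-5/(3\tau)$, whatever the signs.
- A flip of $X$ with new type $+1$ has probability $\frac13\cdot\frac1{3\tau}$. With new type $-1$, it has probability $\frac23\cdot\frac1{12\tau}$. In both cases this is $\nu(\omega')/(6\tau)$, where $\omega'$ is the new type. The same holds for $Y$.
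- A specified counter leads to either type with probability $1/2$, since the next sign is fresh. The last two columns of the table have $\nu$-averages $8/9$ and $4/9$. The probability that this counter moves and the new type is $\omega'$ is therefore $2\nu(\omega')/(3\tau)$.

In each case the observed move has its null probability, and the new type has conditional law $\nu$. No sign of a level that remains unvisited is involved. This proves the claim.

The averaged alternative and the null thus give the same law to the path stopped at the $(N-1)$-th counter move. By Markov's inequality under the null, their distance over $n$ steps is at most $4n/(3\tau(N-1))$.

**Step 2: return to model (1).** Independent flips with probabilities $q_j$ differ from a single-site step with the same probabilities by at most $(\sum_jq_j)^2$ in total variation. Here this is less than $3/\tau^2$.

Let $P$ be the stationary null path law under (1). Let $Q^0$ be the alternative path law under (1), started from $\pi^0_\sigma$ and averaged over $\sigma$. Coupling each with its single-site version gives

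$$\mathrm{TV}(P,Q^0)\le\frac{6n}{\tau^2}+\frac{4n}{3\tau(N-1)}. \tag{6}$$

**Step 3: stationary initialization.** For each $\sigma$ the alternative is irreducible. Let $\pi_\sigma$ be its stationary law. We show that $\pi_\sigma\le6\pi^0_\sigma$.

The maps

$$(i,j,x,y)\mapsto(i+1,j-1,-x,y),\qquad (i,j,x,y)\mapsto(i,j,-x,-y)$$

preserve the transition kernel. Together they act transitively on the states of a given level and type. Hence $\pi_\sigma$ is uniform on each such set.

Count a simultaneous advance of both counters as two successive increments of the level. By stationarity, the expected number of increments from $\ell$ to $\ell+1$ per step is the same for every $\ell$. The total counter rate is at most $3/2$, so this number is at most $3/(2\tau N)$.

From any state, at least one counter advances with probability at least $\frac1\tau-\frac2{9\tau^2}\ge\frac8{9\tau}$. Each level therefore has stationary mass at most $27/(16N)$. Each pair of level and type has $\pi^0_\sigma$-mass at least $1/(3N)$. It follows that $\pi_\sigma\le\frac{81}{16}\pi^0_\sigma\le6\pi^0_\sigma$.

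**Conclusion.** Let $Q$ be the average over $\sigma$ of the stationary alternative path laws. Step 3 gives $Q\le6Q^0$. If $n\le c\min\{\tau^2,2^{k/2}\tau\}$ with $c$ small enough, (6) is at most $1/100$. Any test with $P(\text{reject})\le1/10$ then satisfies

$$Q(\text{reject})\le6\Big(\frac1{10}+\frac1{100}\Big)<\frac9{10},$$

so it fails for some $\sigma$. This completes part 3.

Under single-site dynamics, Step 2 is unnecessary and Step 3 holds unchanged. The term $6n/\tau^2$ disappears from (6), which proves part 4. □
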